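# Nonlocality of translation invariant Bayesian prediction for nonhomogeneous Poisson processes on a torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komaki (2021) obtained admissible estimators and predictive densities for nonhomogeneous Poisson processes from priors under which the total mass and the shape of the intensity are independent. We ask whether another prior could make these procedures local, as kernel estimators are. We treat translation invariant priors on positive continuous intensities on a torus, under an exponential moment condition, and ranges shorter than a quarter of the period. If mass and shape are independent, the Bayes estimator is local only when the prior is carried by constant functions, even if the estimator may use the number of points and be renormalized. Without independence, a nondegenerate prior can give a local estimator at one observation time, but not at all integer times. We also prove a result that assumes no prior. Suppose that the shapes lie in a compact set of positive continuous densities. Then every translation equivariant local estimator that is not spatially constant, and whose total mass grows at most linearly in the number of points, is inadmissible under the Kullback–Leibler loss. So is every predictive density whose mean is given by such an estimator.

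## 1. Local estimation in finite and infinite dimensional models

A kernel estimator with a compactly supported kernel is local: its value at a place is computed from the observations near that place. It also treats all places alike. We study whether Bayes estimators and admissible estimators can have these two properties. A procedure *dominates* another if its risk is nowhere larger and somewhere smaller. It is *admissible* if nothing dominates it.

In finite dimensional models there is no conflict. First, take independent Normal observations $x_1,\dots,x_n$ with unit variance, arranged on a cycle. By the characterization of Cohen (1966), the moving average $(x_{i-1}+2x_i+x_{i+1})/4$ is admissible for the mean vector under quadratic loss.

Next, take independent Poisson counts $x_i$ with means $s\lambda_i$, and put $N=\sum_i x_i$. For $\alpha_i>0$ and $|\alpha|=\sum_i\alpha_i$, the prior $(\sum_i\lambda_i)^{-\gamma}\prod_i\lambda_i^{\alpha_i-1}$ gives the estimator
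$$\frac{N+|\alpha|-\gamma}{N+|\alpha|}\cdot\frac{x_i+\alpha_i}{s}.$$
The other cells enter only through a common factor. Komaki (2004) proved that the corresponding predictive density is admissible when $0<|\alpha|-\gamma\le1$. For related results see Ghosh and Yang (1988) and Li and Komaki (2022, 2026).

For Poisson processes, write the intensity as $\lambda=w\bar\lambda$, where $w$ is the total mass and the *shape* $\bar\lambda$ is a probability density. The following holds under the regularity conditions of the cited paper.

**Theorem 1 (Komaki, 2021).** *Let $\bar\lambda=\int k(\cdot,u)\bar\mu(\mathrm du)$, where $k$ is a kernel and $\bar\mu$ is a Dirichlet process with base measure $\alpha$. Independently, give $w$ the prior $w^{|\alpha|-\gamma-1}\mathrm dw$. If $0<|\alpha|-\gamma\le1$, then the Bayes estimator and the Bayesian predictive density are admissible under the Kullback–Leibler loss.*

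The proof uses the independence of $w$ and $\bar\lambda$, and makes little use of the particular law of $\bar\lambda$. The simple local form of the finite dimensional estimator is lost, and the estimate is evaluated by Markov chain Monte Carlo on the whole sample. One may hope to recover locality through a better kernel, a different random measure, or a prior of another kind. We show that on a torus, under the conditions stated below, no translation invariant law of $\bar\lambda$ achieves this except the trivial one. For compact sets of positive shapes, admissibility itself is the obstruction.

The closest earlier results known to us concern range zero or particular families. Johnson's sufficientness postulate (Zabell, 1982) and the results of Doksum (1974) single out Dirichlet priors by requiring inference about a set to depend only on the sample size and the count in that set. West (1991) showed that most common kernel density estimates violate the marginalization identities that Bayesian predictions satisfy. Locality of a Bayes estimator means that the marginal Cox process is Markov in the sense of Ripley and Kelly (1977). Baddeley, van Lieshout and Møller (1996) proved a weaker Markov property, based on connected components, for Poisson cluster processes with bounded clusters. Our theorems allow a positive range and assume no mixture or cluster structure.

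Section 2 states the results. Section 3 evaluates three estimators explicitly and shows the role of the assumptions. Section 4 lists what remains open. The proofs are in the appendices.

## 2. Locality of nonparametric Bayesian inference for Poisson processes

### 2.1. Bayes estimators and Bayesian predictive densities

Let $U=(\mathbb R/\mathbb Z)^d$, with its Euclidean distance $|y-y'|$ and Lebesgue measure. Let $C_+$ be the set of strictly positive continuous functions on $U$, with the uniform topology. For $\lambda\in C_+$ and a finite complex measure $\mu$, put
$$w=\int\lambda(y)\,\mathrm dy,\qquad \bar\lambda=\lambda/w,\qquad \lambda^\mu=\exp\int\log\lambda\,\mathrm d\mu .$$
We identify a function $f$ with the measure $f(y)\mathrm dy$, and a configuration of $N$ points with $\boldsymbol x=\sum_{i=1}^N\delta_{x_i}$. Thus $\lambda^{\boldsymbol x}=\prod_i\lambda(x_i)$, and $0$ is the empty configuration.

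Let $\omega$ be the measure on configurations induced by $\sum_N\mathrm dx_1\cdots\mathrm dx_N/N!$. The observation $\boldsymbol x$ is a Poisson process with intensity $s\lambda$, and has $\omega$-density $s^N\lambda^{\boldsymbol x}e^{-sw}$. The future configuration $\boldsymbol y$, which has $M$ points, is an independent Poisson process with intensity $t\lambda$. The times $s,t>0$ are known.

An estimator is a positive measurable function $\hat\lambda(y\mid\boldsymbol x)$, and its loss is
$$\int\Big(\hat\lambda-\lambda+\lambda\log\frac{\lambda}{\hat\lambda}\Big)\mathrm dy .$$
A predictive density is a positive $\omega$-density $q(\boldsymbol y\mid\boldsymbol x)$. Its loss is the Kullback–Leibler divergence from the true density of $\boldsymbol y$ to $q$.

A prior is a nonzero, possibly infinite, measure $\pi$ on $C_+$. It is *invariant* if all translations of $U$ preserve it. Put
$$m_s(\mu)=\int\lambda^\mu e^{-sw}\pi(\mathrm d\lambda),\qquad m_s(\mu;y_1,\dots,y_j)=m_s(\mu+\delta_{y_1}+\dots+\delta_{y_j}).$$
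We use the semicolon in the same way for other functions of a measure. The Bayes estimator is the posterior mean
$$\lambda_{\pi,s}(y\mid\boldsymbol x)=m_s(\boldsymbol x;y)/m_s(\boldsymbol x).$$
The Bayesian predictive density has mean intensity $t\lambda_{\pi,s}$. So data that affect the estimate on a set also affect the prediction on that set.

Our moment condition is
$$\int\exp\{c\lambda(0)-sw\}\,\pi(\mathrm d\lambda)<\infty\quad\text{for some }c>0. \tag{1}$$
It holds at every $s$ for the priors of Theorem 1 with a bounded kernel. If $\pi$ is invariant and satisfies (1), we can normalize $e^{-sw}\pi$ to an invariant probability measure $P_s$. By Jensen's inequality, $m_s(\mu)$ is finite for every finite $\mu\ge0$. By uniform integrability, $m_s(\mu;y_1,\dots,y_j)$ is continuous in the points.

### 2.2. Local estimators

We use three notions.

* An estimator is **$R$-local** if $\hat\lambda(y\mid\boldsymbol x+\delta_{y'})=\hat\lambda(y\mid\boldsymbol x)$ whenever $|y-y'|>R$.
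* It is **$R$-local up to a factor** if $\hat\lambda(y\mid\boldsymbol x)=c(\boldsymbol x)F(y,N,\boldsymbol x_{y,R})$ for some positive functions $c$ and $F$. Here $\boldsymbol x_{y,R}$ consists of the points within distance $R$ of $y$.
* It **decouples** two nonempty open sets $A$ and $B$ if, for all $\boldsymbol x$ and all $y_1,y_2\in A$, the ratio $\hat\lambda(y_1\mid\boldsymbol x+\delta_{y'})/\hat\lambda(y_2\mid\boldsymbol x+\delta_{y'})$ is the same for all $y'\in B$.

The second notion allows nonlinear smoothing, a bandwidth chosen from $N$ and the nearby points, renormalization, and any shrinkage of the total mass. The third says that moving a point within $B$ changes the estimate on $A$ only by a constant factor. The first notion implies the second. If $R$ is less than the diameter of $U$, the second implies the third for some $A$ and $B$.

The Bayes estimator is $R$-local exactly when
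$$m_s(\mu;y,y')\,m_s(\mu)=m_s(\mu;y)\,m_s(\mu;y') \tag{2}$$
for all configurations $\mu$ and all $|y-y'|>R$. It decouples $A$ and $B$ exactly when
$$m_s(\mu;y_1,y_1')\,m_s(\mu;y_2,y_2')=m_s(\mu;y_1,y_2')\,m_s(\mu;y_2,y_1') \tag{3}$$
for all configurations $\mu$, all $y_1,y_2\in A$ and all $y_1',y_2'\in B$.

We shall need these identities for measures $\mu$ that are not configurations. The following form of Hardy's criterion for the moment problem provides the extension.

**Lemma 1.** *Let $u=(u_i)_{i\in I}$ be nonnegative random variables such that $\mathrm E\exp(c_i\sqrt{u_i})<\infty$ for some $c_i>0$. Let $V$ be square integrable and orthogonal to every monomial in the $u_i$, including the constant one. Then $\mathrm E[V\mid u]=0$.*

Draw $\lambda$ and $\lambda'$ independently from $P_s$, and let $u=\lambda\lambda'$. Duplicating variables in this way is familiar from correlation inequalities (Ginibre, 1970). The difference of the two sides of (2) is a constant multiple of $\mathrm E[Vu^\mu]$, where
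$$V=\lambda(y)\{\lambda(y')-\lambda'(y')\}. \tag{4}$$
The difference in (3) has the same form with another $V$. Since $2\sqrt u\le\lambda+\lambda'$, Lemma 1 applies under (1). Hence either identity, if valid for all configurations, is valid for all finite measures $\mu\ge0$.

### 2.3. One prior for many observation times

**Lemma 2.** *Let $R<1/4$. Let $\pi$ be an invariant prior with $m_s(\mu)<\infty$ for all $s>0$ and all finite $\mu\ge0$. Suppose that (2) holds for all such $s$ and $\mu$ whenever $|y-y'|>R$. Then $\pi$ is concentrated on a single constant function.*

The proof differentiates (2) in $s$. This shows that the square of a posterior covariance operator has range $R$, although a square would normally have twice the range of the operator. We deduce that the operator has range $R/2$, and then repeat the argument.

**Theorem 2.** *Let $R<1/4$, and let $\pi$ be an invariant prior that satisfies (1) for every $s>0$. Suppose that $\lambda_{\pi,s}$ is $R$-local at distinct times $s_1,s_2,\dots$ with $\inf_j s_j>0$ and $\sum_j1/s_j=\infty$. Then $\pi$ is concentrated on a single constant function.*

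In particular, a nondegenerate prior of this kind cannot be $R$-local on an interval of times, or at all integer times. Example 3 shows that it can be $R$-local at one time.

### 2.4. Priors with independent mass and shape

Let $\pi=\nu(\mathrm dw)\Pi(\mathrm d\bar\lambda)$, where $\Pi$ is a probability measure and $0<\int w^Ne^{-sw}\nu(\mathrm dw)<\infty$ for all $N\ge0$. Put $p(\mu)=\int\bar\lambda^\mu\,\Pi(\mathrm d\bar\lambda)$. The Bayes estimator is a function of $N$ times $p(\boldsymbol x;y)/p(\boldsymbol x)$. For these priors one observation time and the weaker notion of locality are enough.

**Theorem 3.** *Let $R<1/4$. Let $\Pi$ be an invariant probability measure on the densities in $C_+$, with $\int e^{c\bar\lambda(0)}\Pi(\mathrm d\bar\lambda)<\infty$ for some $c>0$. If $\lambda_{\pi,s}$ is $R$-local up to a factor, then $\bar\lambda\equiv1$ almost surely.*

The assumptions cover the priors of Theorem 1 with a uniform base measure and any continuous kernel $k(y-u)$, however small its support. They remain valid if the Dirichlet process is replaced by any invariant random probability measure with full support. For a compactly supported kernel, they also allow a random bandwidth $h$ such that $h^{-d}$ has an exponential moment.

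The ratio $p(\boldsymbol x;y)/p(\boldsymbol x)$ is the predictive density of an exchangeable sequence with directing measure $\Pi$. So Theorem 3 also applies to Bayesian density estimation. Under its assumptions, the sufficientness postulate has no nontrivial version of range $R$.

### 2.5. Inadmissibility of local procedures

When the shapes are bounded above and below, we need neither independence nor a restriction on the range.

**Theorem 4.** *Let $\pi$ be an invariant prior that satisfies (1) at a given time $s$. Assume that $K^{-1}\le\bar\lambda\le K$ holds $\pi$-almost everywhere for some constant $K$. If $\lambda_{\pi,s}$ decouples some pair of nonempty open sets, then $\bar\lambda\equiv1$ holds $\pi$-almost everywhere.*

The proof shows that decoupling and invariance leave the Laplace transform of the increments of $\log\lambda$ without complex zeros. Identifying a distribution from the absence of zeros is a classical method (Marcinkiewicz, 1939).

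In the language of point processes, consider a stationary Cox process on $U$ whose intensity is continuous and lies between two positive constants. If it is Markov with a range less than the diameter of $U$, then it is Poisson. Indeed, Theorem 4 gives $\lambda\equiv w$, and (2) with $\mu=0$ shows that $w$ has variance zero under $P_s$.

We now drop the prior. An estimator is *equivariant* if translating the data translates the estimate. It is *flat* if $\hat\lambda(y\mid\boldsymbol x)$ does not depend on $y$. In the next two results, the identities and inequalities imposed on estimators are understood to hold almost everywhere.

**Theorem 5.** *Let the shapes of the parameter space $\Lambda$ belong to a compact subset $\bar\Lambda$ of the densities in $C_+$. Let $\hat\lambda$ be an equivariant estimator that is not flat and satisfies*
$$\int\hat\lambda(y\mid\boldsymbol x)\,\mathrm dy\le C(N+1) \tag{5}$$
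*for some constant $C$. Suppose that $\hat\lambda$ decouples some pair of nonempty open sets. Then:*

1. *The estimator $\hat\lambda$ is inadmissible.*
2. *Every predictive density with mean intensity $t\hat\lambda$ is inadmissible.*

The theorem applies to Hölder balls of intensities bounded away from zero. It also applies to the cone of all mixtures of a fixed von Mises kernel, which is the model in the numerical example of Komaki (2021). On that cone, the estimators of Theorem 1 with a uniform base measure are admissible, equivariant and not flat, and they satisfy (5). No estimator with these four properties can decouple even one pair of open sets.

For minimax estimation, equivariance need not be assumed.

**Corollary 1.** *Let $\Lambda$ be a compact, translation invariant subset of $C_+$. A minimax estimator that decouples some pair of nonempty open sets is flat.*

## 3. Explicit evaluation of estimators

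The first example shows how distant points act on the estimator of Theorem 1.

**Example 1.** Take $d=1$, $s=1$, $\gamma=0$, and a constant base density $\alpha$. Let the kernel be $k(y-u)$, where $k$ is continuous and positive exactly on $(-h,h)$, with $h\le1/4$. Up to a constant, the moment formula for the gamma process (Lo and Weng, 1989) gives
$$m_1(\boldsymbol x)=\sum_{\mathcal P}\prod_{S\in\mathcal P}(|S|-1)!\;\alpha\int\prod_{i\in S}k(x_i-u)\,\mathrm du,$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,N\}$.

Place points at spacing $\ell\in[h,2h)$ in an arc of length at most $1/2$, and put $\rho=\int k(u)k(u+\ell)\mathrm du>0$. Only single points and neighboring pairs can form blocks. So the value $a_n$ of $m_1$ at $n$ consecutive points satisfies $a_0=1$, $a_1=\alpha$ and $a_n=\alpha a_{n-1}+\alpha\rho a_{n-2}$. Given points at $\ell,\dots,(n-1)\ell$, a further point at $n\ell\le1/2$ changes the estimate at the origin by
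$$\frac{a_{n+1}}{a_n}-\frac{a_n}{a_{n-1}}=\frac{(-1)^{n+1}(\alpha\rho)^n}{a_na_{n-1}}\ne0 .$$

The second example shows that invariance under a lattice, however fine, cannot replace invariance under all translations.

**Example 2.** Let $\psi\not\equiv0$ be smooth and supported in a cube of side $1/n$, with $\int\psi=0$ and $|\psi|\le1/2$. Let $\psi_j$ be its translates by $n^{-1}\mathbb Z^d$. Put $\lambda=1+\sum_j\theta_j\psi_j$, where the $\theta_j$ are independent fair signs. Then $w=1$, and the likelihood factorizes over the cubes. The Bayes estimator is therefore $(\sqrt d/n)$-local for every $s$, and it is not flat. It is the unique Bayes estimator of a finitely supported prior, so it is admissible on every parameter space containing the support.

The last example shows that exceptional times do occur in Theorem 2. It also shows that the independence in Theorem 3, and the conditions on the shapes in Theorems 4 and 5, cannot be removed. Its marginal process is of the shot-noise-weighted type of van Lieshout and Molchanov (1998).

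**Example 3.** Fix $s_0>0$ and $0<R<1/4$. Let $k\ge0$ be continuous, nonzero and supported in the ball of radius $R/2$ about the origin. Let $P$ be the law of $\lambda=\exp\{-\sum_jk(\cdot-u_j)\}$, where $\{u_j\}$ is a Poisson process of unit rate. Since $\lambda\le1$, the invariant prior $\pi=e^{s_0w}P$ is finite and satisfies (1). The Laplace functional of the Poisson process gives
$$\lambda_{\pi,s_0}(y\mid\boldsymbol x)=\exp\Big\{-\int\big(1-e^{-k(y-u)}\big)\,e^{-\sum_ik(x_i-u)}\,\mathrm du\Big\}.$$
This estimator is $R$-local, equivariant and not flat, and its values lie in $[e^{-1},1]$. It is the unique Bayes estimator and has finite Bayes risk. Hence it is admissible for $\Lambda=C_+$ at time $s_0$.

## 4. Discussion and Conclusion

Admissibility and domination for finite dimensional Poisson models extend to Poisson processes, as Komaki (2021) showed. The local form of the estimators does not extend to invariant priors on continuous intensities. Under our assumptions it is excluded by independence of mass and shape, by the use of one prior at all observation times, and by admissibility over a compact set of positive shapes.

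The results concern exact locality. They give no rate for the influence of distant points or for the risk lost by a local estimator, and they are not statements about computing time. We do not know whether two observation times suffice in Theorem 2, or whether the bound $R<1/4$ is needed in Theorems 2 and 3. Priors that charge intensities with zeros are not covered.

## Appendix A. Proofs of Theorems and Lemmas

### Proof of Lemma 1

By the monotone class theorem we may assume that $I$ is finite. Put $X_i=\varepsilon_i\sqrt{u_i}$, where the $\varepsilon_i$ are fair signs, independent of each other and of $(u,V)$. Then $V$ is orthogonal to every monomial in $X$.

By Hölder's inequality, $z\mapsto\mathrm E[Ve^{z\cdot X}]$ is holomorphic on a tube $\{|\mathrm{Re}\,z|<\epsilon\}$. All its derivatives vanish at the origin, so it vanishes identically. Uniqueness of Fourier transforms gives $\mathrm E[V\mid X]=0$, and hence $\mathrm E[V\mid u]=0$. ∎

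### Proof of Lemma 2

We use the Titchmarsh–Lions theorem (Hörmander, 1990, Theorem 4.3.3): for nonzero compactly supported distributions $g_1,g_2$ on $\mathbb R^d$,
$$\operatorname{conv\,supp}(g_1*g_2)=\operatorname{conv\,supp}g_1+\operatorname{conv\,supp}g_2 .$$
We show that the hypothesis for $R$ implies the hypothesis for $R/2$. Fix $s>0$.

*Step 1: differentiation in time.* For $f\in C_+$, put
$$Z=m_s(f),\quad a(y)=m_s(f;y),\quad b(y,v)=m_s(f;y,v),\quad c(y,v,y')=m_s(f;y,v,y'),$$
and $D(y,v)=Zb(y,v)-a(y)a(v)$. Let $|y-y'|>R$. Identity (2) at $\mu=f$ and at $\mu=f+\delta_v$ gives
$$Zb(y,y')=a(y)a(y'),\qquad a(v)c(y,v,y')=b(y,v)b(v,y'). \tag{6}$$
We have $\partial_sm_s(\mu)=-\int m_s(\mu;v)\mathrm dv$. Differentiating the first equation of (6) in $s$ therefore yields
$$\int\{a(v)b(y,y')+Zc(y,v,y')-b(y,v)a(y')-a(y)b(v,y')\}\,\mathrm dv=0 .$$
By (6), $Z$ times the integrand equals $D(y,v)D(v,y')/a(v)$. Thus
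$$D(y,y')=0\quad\text{and}\quad\int\frac{D(y,v)D(v,y')}{a(v)}\,\mathrm dv=0\qquad(|y-y'|>R). \tag{7}$$

*Step 2: expansion about $f\equiv1$.* Let $J\subset\mathbb Z^d$ be finite and symmetric, and let $e_j(y)=e^{2\pi i j\cdot y}$. Take
$$f=1+\sum_{j\in J}z_je_j,\qquad z\in\mathbb C^J,\quad\sum_j|z_j|<1 .$$
Then $0<\mathrm{Re}f<2$, so $|\lambda^f|\le(1+w)^2$ by Jensen's inequality. Hence $a$ and $D$ are holomorphic in $z$, and jointly continuous in $z$ and the points. At $z=0$ the function $a$ is a positive constant, so $1/a$ has the same properties near $z=0$. The identities (7) hold when $f$ is real, that is, when $z_{-j}=\bar z_j$. By holomorphy they hold for all small $z$.

Expand $D$ and $1/a$ in monomials $z^n$, $n\in\mathbb N_0^J$, and put $\chi_n=\prod_je_j^{n_j}$. By invariance of $\pi$, translating the points by $v$ has the same effect as replacing each $z_j$ by $z_je_j(v)$. The expansions therefore have the form
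$$D(y,v)=\sum_nz^n\chi_n(v)\,d_n(y-v),\qquad\frac1{a(v)}=\sum_nz^n\beta_n\chi_n(v),$$
with continuous functions $d_n$ and constants $\beta_n$, where $\beta_0>0$.

By (7), each $d_n$ is supported in the ball of radius $R$ about the origin. Taking $y'=0$ in the second identity of (7), the same is true of each function
$$G_n=\sum_{p+q+r=n}\beta_q\;d_p*(\chi_p\chi_qd_r). \tag{8}$$
Since $2R<1/2$, these convolutions do not wrap around the torus. We regard them as convolutions of compactly supported functions on $\mathbb R^d$.

*Step 3: halving the supports.* We isolate one term of (8), as in the proof of Gauss's lemma on products of polynomials. We may assume that some $d_p$ is nonzero. Fix a unit vector $\theta$ and $\epsilon>0$. Put
$$\rho_p=\max\{\theta\cdot y:y\in\operatorname{supp}d_p\}\le R,$$
with $\rho_p=-\infty$ if $d_p=0$, and write $|p|=\sum_jp_j$. The function $\rho_p-\epsilon|p|$ attains its maximum on a nonempty finite set. Let $p^*$ be the lexicographically largest member of that set.

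Consider (8) with $n=2p^*$. Characters have no zeros, so by the Titchmarsh–Lions theorem the maximum of $\theta\cdot y$ on the support of the term $(p,q,r)=(p^*,0,p^*)$ is exactly $2\rho_{p^*}$. On the support of a general term, $\theta\cdot y$ is at most
$$\rho_p+\rho_r\le2(\rho_{p^*}-\epsilon|p^*|)+\epsilon(|p|+|r|)=2\rho_{p^*}-\epsilon|q| .$$
The equality $\rho_p+\rho_r=2\rho_{p^*}$ requires that $q=0$ and that both $p$ and $r$ be maximizers. Then $p+r=2p^*$, and the lexicographic choice forces $p=r=p^*$.

So the finitely many other terms cannot cancel the extreme part of this term, and $\operatorname{supp}G_n$ contains a point with $\theta\cdot y=2\rho_{p^*}$. It follows that $2\rho_{p^*}\le R$, and hence that $\rho_p\le R/2+\epsilon|p|$ for every $p$. As $\epsilon$ and $\theta$ are arbitrary, every $d_p$ is supported in the ball of radius $R/2$.

*Step 4: return to arbitrary measures.* Let $|y-y'|>R/2$, and take $u=\lambda\lambda'$ and $V$ as in (4). Step 3 gives $D(y,y')=0$, which says that
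$$\mathrm E\Big[V\,e^{\int\log u}\exp\Big(\sum_{j\in J}z_j\int e_j\log u\Big)\Big]=0$$
for all small $z$. Consider the finite signed measure with density $Ve^{\int\log u}$, and its image under finitely many real Fourier coefficients of $\log u$. The Laplace transform of the image converges absolutely and vanishes near the origin, so the image is zero.

The Fourier coefficients of $\log u$ generate the $\sigma$-field of $u$, and $e^{\int\log u}>0$. Therefore $\mathrm E[V\mid u]=0$, and $\mathrm E[Vu^\mu]=0$ for all finite $\mu\ge0$. Since $s$ was arbitrary, the hypothesis holds with $R/2$.

By iteration, (2) holds for all $y\ne y'$. With $\mu=0$, this says that $\lambda(y)$ and $\lambda(y')$ are uncorrelated under $P_s$. Letting $y'\to y$ shows that $\lambda(y)$ has variance zero. By invariance and continuity, $P_s$ is concentrated on one constant function, and so is $\pi$. ∎

### Proof of Theorem 2

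Fix a configuration $\mu$ and points with $|y-y'|>R$. The difference of the two sides of (2) is bounded and holomorphic in $s$ on the half-plane $\mathrm{Re}\,s>\frac12\inf_js_j$. Its zeros $s_j$ violate the Blaschke condition, so it vanishes there. By analytic continuation it vanishes for all $s>0$. Lemma 1 extends (2) to all finite $\mu\ge0$, and Lemma 2 applies. ∎

### Proof of Theorem 3

Call two points *far* if their distance exceeds $R$. Let $\bar\lambda$ and $\bar\lambda'$ be independent with law $\Pi$, and put $u=\bar\lambda\bar\lambda'$. Locality up to a factor gives
$$p(\mu;y_1,y_1')\,p(\mu;y_2,y_2')=p(\mu;y_1,y_2')\,p(\mu;y_2,y_1') \tag{9}$$
for all configurations $\mu$, whenever each $y_i$ is far from each $y_j'$. By Lemma 1, (9) holds for all finite $\mu\ge0$. We shall construct a new prior for $w$ to which Lemma 2 applies.

*Step 1: adding a far point acts as a factor.* Put
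$$\kappa(\boldsymbol x,y,e)=\frac{p(\boldsymbol x;y,e)\,p(\boldsymbol x)}{p(\boldsymbol x;y)\,p(\boldsymbol x;e)} .$$
We claim that if $|y_1-y_2|<1/4-R$, then
$$\kappa(\boldsymbol x,y_1,e)=\kappa(\boldsymbol x,y_2,e)\quad\text{for all }\boldsymbol x\text{ and all }e\text{ far from }y_1\text{ and }y_2. \tag{10}$$
By (9), it suffices to prove this for one such $e$.

Let $y_j'=y_j+(\frac12,0,\dots,0)$ and $e=y_1+(\frac14,0,\dots,0)$. Then $|y_i-y_j'|>2R$, and $e$ is far from all four points. Since shapes integrate to one,
$$I_{ij}(\mu):=\frac{p(\mu;y_i,y_j')}{p(\mu;y_i,y_j',e)}=\int\frac{p(\mu;y_i,y_j',v)}{p(\mu;y_i,y_j',e)}\,\mathrm dv .$$
Every $v$ is far from both $y_1,y_2$ or from both $y_1',y_2'$. By (9), the integrand does not depend on $i$ in the first case, or on $j$ in the second. Hence $I_{11}+I_{22}=I_{12}+I_{21}$. Applying (9) at $\mu$ and at $\mu+\delta_e$ also gives $I_{11}I_{22}=I_{12}I_{21}$. Together these imply
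$$(I_{11}-I_{21})(I_{11}-I_{12})=0\qquad\text{for all finite }\mu\ge0 .$$

Along a segment of nonnegative measures, both factors are continuous, and they are real analytic in the interior. If each were nonzero at some measure, both would be nonzero somewhere on the segment joining those measures. So one factor vanishes for all $\mu$.

Suppose it is the first. Then $\mathrm E[Vu(y_1')u^{\boldsymbol x}]=0$ for all $\boldsymbol x$, where
$$V=\bar\lambda'(e)\{\bar\lambda(y_1)\bar\lambda'(y_2)-\bar\lambda(y_2)\bar\lambda'(y_1)\}.$$
Lemma 1 and the positivity of $u(y_1')$ give $\mathrm E[V\mid u]=0$. Hence $\mathrm E[Vu^{\boldsymbol x}]=0$, which is (10). If the second factor vanishes, the same argument gives (10) for the pair $y_1',y_2'$, and invariance transfers it to $y_1,y_2$.

*Step 2: the factor depends only on $N$.* The set of points far from $e$ is connected, so by (10), $\kappa(\boldsymbol x,\cdot,e)$ is constant on it. The function $\kappa$ is symmetric in its two points. Any two points have a common far point, because $R<1/4$. Thus $\kappa(\boldsymbol x,y,e)$ has a single value $\kappa(\boldsymbol x)$ on all far pairs.

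Directly from the definition,
$$\frac{\kappa(\boldsymbol x+\delta_v,v',e)}{\kappa(\boldsymbol x,v',e)}=\frac{\kappa(\boldsymbol x+\delta_{v'},v,e)}{\kappa(\boldsymbol x,v,e)} .$$
Choosing $e$ far from $v$ and $v'$ gives $\kappa(\boldsymbol x+\delta_v)=\kappa(\boldsymbol x+\delta_{v'})$. Hence $\kappa(\boldsymbol x)=\kappa_N$ depends only on $N$.

*Step 3: identification of the factor.* Put $c_0=1$ and $c_{N+1}=c_N/\kappa_N$. The estimator $L(y\mid\boldsymbol x)=c_N\,p(\boldsymbol x;y)/p(\boldsymbol x)$ is $R$-local and has total mass $c_N$. If $|e-e'|=1/2$, every $y$ is far from $e$ or from $e'$. Therefore
$$L(y\mid\boldsymbol x+\delta_e+\delta_{e'})-L(y\mid\boldsymbol x+\delta_e)-L(y\mid\boldsymbol x+\delta_{e'})+L(y\mid\boldsymbol x)=0 .$$
Integration over $y$ gives $c_{N+2}-2c_{N+1}+c_N=0$. As $c_N>0$, we have $c_N=1+bN$ with $b\ge0$.

If $b=0$, then $\kappa_N=1$. The prior with $w=1$ and shape law $\Pi$ then satisfies (2) for all far pairs, all $s$ and all configurations. Lemmas 1 and 2 give $\bar\lambda\equiv1$.

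If $b>0$, put $a=1/b$, so that $\kappa_N=(N+a)/(N+a+1)$. Let $r$ have density $ar^{a-1}$ on $(0,1)$, independently of $\bar\lambda$ and $\bar\lambda'$. For a far pair $y,y'$, put $V'=\bar\lambda(y)\{\bar\lambda(y')-r\bar\lambda'(y')\}$. Then
$$\mathrm E[V'(ru)^\mu]=\frac{a\,p(\mu;y,y')\,p(\mu)}{\mu(U)+a}-\frac{a\,p(\mu;y)\,p(\mu;y')}{\mu(U)+a+1}. \tag{11}$$
This vanishes for all configurations. By Lemma 1 applied to $ru$, it vanishes for all finite $\mu\ge0$.

For the prior $w^{a-1}\mathrm dw\,\Pi(\mathrm d\bar\lambda)$ we have $m_s(\mu)=\Gamma(\mu(U)+a)\,s^{-\mu(U)-a}\,p(\mu)$. The vanishing of (11) is exactly (2) for this prior, at every $s$. By Lemma 2 this prior is concentrated on one function, which is false. So $b>0$ is impossible. ∎

### Proof of Theorem 4

Let the decoupled sets be $A$ and $B$. By Kronecker's theorem, we can choose $y_1,y_2\in A$ and $y_1',y_2'\in B$ so that each of $y_1-y_2$ and $y_1'-y_2'$ generates a dense subgroup of $U$. Put $\sigma=\delta_{y_1}-\delta_{y_2}$ and $\sigma'=\delta_{y_1'}-\delta_{y_2'}$.

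Expectations are taken under $P_s$. Write $\phi=\log\bar\lambda$ and $\langle\mu,\phi\rangle=\int\phi\,\mathrm d\mu$, and note that $|\phi|\le\log K$. Let $\mathcal M_0$ be the space of complex measures with total mass zero. On it define
$$Z(\mu)=\mathrm E\lambda^\mu=\mathrm Ee^{\langle\mu,\phi\rangle}.$$
The restriction of $Z$ to any finite dimensional subspace is entire.

*Step 1: a functional equation.* Take $u=\lambda\lambda'$ as in Section 2.2. By (3) and Lemma 1, $\mathrm E[V\mid u]=0$ for
$$V=\lambda(y_1)\lambda'(y_2)\{\lambda(y_1')\lambda'(y_2')-\lambda(y_2')\lambda'(y_1')\}.$$
For $\mu\in\mathcal M_0$, the variable $Vu^\mu/\{u(y_2)u(y_2')\}$ is bounded, so its mean is zero. This gives $Z(\mu+\sigma+\sigma')Z(\mu)=Z(\mu+\sigma)Z(\mu+\sigma')$. For real $\mu$ all values of $Z$ are positive, and telescoping yields
$$Z(\mu+j\sigma+l\sigma')\,Z(\mu)=Z(\mu+j\sigma)\,Z(\mu+l\sigma')\qquad(j,l=0,1,\dots). \tag{12}$$
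By analytic continuation, (12) holds for all $\mu\in\mathcal M_0$.

*Step 2: a zero of least multiplicity.* Suppose, for a contradiction, that $Z$ has a zero. Consider the functions $z\mapsto Z(\mu+z\mu')$ with $\mu,\mu'\in\mathcal M_0$ that are not identically zero. Some of them have zeros, since $Z(0)=1$. Let $n\ge1$ be the least multiplicity of any such zero.

The Fejér means of $\mu$ and $\mu'$ are trigonometric polynomials with mean zero. They are bounded in total variation and converge weakly to $\mu$ and $\mu'$. So the corresponding functions of $z$ converge locally uniformly. By Hurwitz's theorem and a shift of $z$, there are mean zero trigonometric polynomials $f_0,g_0$ such that $Z(f_0+zg_0)$ has a zero of multiplicity $n$ at $z=0$.

Let $\mathcal T$ be a finite dimensional, translation invariant complex space of mean zero trigonometric polynomials that contains $f_0$ and $g_0$. Choose $\epsilon>0$ so that $Z(f_0+zg_0)$ has no other zero in $|z|\le\epsilon$. By Rouché's theorem there is an open ball $O\subset\mathcal T^2$ about $(f_0,g_0)$ such that, for $(f,g)\in O$, the function $Z(f+zg)$ has no zero on $|z|=\epsilon$ and $n$ zeros inside. By the minimality of $n$, these form a single zero $\zeta=\zeta(f,g)$ of multiplicity $n$.

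Define
$$\eta_{f,g}(v)=\frac1{2\pi i}\oint_{|z|=\epsilon}\frac{\mathrm E[\phi(v)e^{\langle f+zg,\phi\rangle}]}{Z(f+zg)}\,\mathrm dz .$$
This is continuous in $v$ and holomorphic in $(f,g)\in O$. The argument principle gives
$$\int g(v)\,\eta_{f,g}(v)\,\mathrm dv=n. \tag{13}$$

*Step 3: $\sigma$ or $\sigma'$ annihilates $\eta$.* Fix $(f,g)\in O$, and put $\mu=f+\zeta g$. By (12), $Z(\mu+j\sigma)Z(\mu+l\sigma')=0$ for all $j,l$. So for $\tau=\sigma$ or for $\tau=\sigma'$, we have $Z(\mu+j\tau)=0$ for every $j\ge0$.

By the minimality of $n$, each function $z\mapsto Z(f+zg+j\tau)$ vanishes at $\zeta$ to order at least $n$. That is,
$$\mathrm E\big[\langle g,\phi\rangle^r\,e^{\langle\mu,\phi\rangle}\,(\lambda^\tau)^j\big]=0\qquad(0\le r<n,\ j\ge0).$$
The variable $\lambda^\tau$ lies in $[K^{-2},K^2]$, where the logarithm is a uniform limit of polynomials. We may therefore replace $(\lambda^\tau)^j$ by $\log\lambda^\tau=\langle\tau,\phi\rangle$. Hence $\mathrm E[\langle\tau,\phi\rangle e^{\langle f+zg,\phi\rangle}]$ vanishes at $\zeta$ to order at least $n$. Its quotient by $Z(f+zg)$ is holomorphic in the disc, so $\langle\tau,\eta_{f,g}\rangle=0$.

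Thus $\langle\sigma,\eta_{f,g}\rangle\langle\sigma',\eta_{f,g}\rangle=0$ on $O$. Both factors are holomorphic and $O$ is connected, so one of them vanishes identically. By symmetry, assume it is the first.

*Step 4: translations.* Let
$$S=\{v\in U:\eta_{f,g}(y_1+v)=\eta_{f,g}(y_2+v)\text{ for all }(f,g)\in O\}.$$
Then $0\in S$. Invariance of $P_s$ gives $\eta_{f,g}(y+h)=\eta_{f(\cdot+h),g(\cdot+h)}(y)$ whenever both pairs lie in $O$. There are a smaller ball $O'\subset O$ and a number $h_0>0$ such that every translate of $O'$ by $|h|<h_0$ lies in $O$.

If $v\in S$ and $|h|<h_0$, the equation that defines $v+h\in S$ therefore holds on $O'$, and by holomorphy it holds on $O$. Since $U$ is connected, $S=U$.

So the continuous function $\eta_{f,g}$ has period $y_1-y_2$, and it must be constant. As $g$ has mean zero, this contradicts (13). Hence $Z$ has no zeros on $\mathcal M_0$.

*Step 5: conclusion.* For $v\in U$, the function $z\mapsto\mathrm Ee^{z\{\phi(v)-\phi(0)\}}$ is entire, of exponential type, and without zeros. By Hadamard's factorization theorem it equals $e^{cz}$ for a constant $c$. So $\phi(v)-\phi(0)=c$ almost surely. Taking means and using invariance gives $c=0$. By continuity, $\phi$ is almost surely constant in $v$, and $\bar\lambda\equiv1$. ∎

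### Proof of Theorem 5

Suppose that $\hat\lambda$ is admissible, or that $t\hat\lambda$ is the mean intensity of an admissible predictive density. Appendix B shows that there is a probability measure $P$ on $[0,\infty)\times\bar\Lambda$, with $P(w>0)>0$ and all moments of $w$ finite, such that almost everywhere
$$\hat\lambda(y\mid\boldsymbol x)=\frac{m(\boldsymbol x;y)}{m(\boldsymbol x)},\qquad m(\boldsymbol x)=\int w^N\bar\lambda^{\boldsymbol x}\,\mathrm dP. \tag{14}$$

The function $m$ is positive and continuous in the points. By equivariance and induction on $N$, it is translation invariant. We may therefore average $P$ over translations without changing $m$. The shapes still lie between two positive constants, because $\bar\Lambda$ is compact.

Multiplying (5) by $m(\boldsymbol x)$ and integrating over $U^N$ gives $\mathrm E w^{N+1}\le C(N+1)\mathrm Ew^N$. So $w$ has an exponential moment under $P$. By decoupling and continuity, $m$ satisfies (3) for all configurations and all points of the two open sets.

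Let $\pi$ be the restriction of $e^{sw}P$ to $\{w>0\}$. It is invariant and satisfies (1), and its marginal $m_s$ agrees with $m$ on nonempty configurations. By Theorem 4, $\bar\lambda\equiv1$ holds $\pi$-almost everywhere. Then (14) shows that $\hat\lambda$ is flat, contrary to the assumption. ∎

### Proof of Corollary 1

All members of $\Lambda$ take values in some interval $[l,L]$ with $l>0$, so the minimax risk is finite. Let $\hat\lambda$ and $\hat\lambda'$ be minimax. The risk of their average is smaller than the average of their risks by
$$\mathrm E_\lambda\int\lambda\log\frac{\hat\lambda+\hat\lambda'}{2(\hat\lambda\hat\lambda')^{1/2}}\,\mathrm dy .$$
The integrand is nonnegative, $\lambda\ge l$, and the density of $\boldsymbol x$ is at least $(sl)^Ne^{-sL}$. So this gain is bounded away from zero on $\Lambda$ unless $\hat\lambda=\hat\lambda'$ almost everywhere.

A minimax estimator is therefore unique, and hence admissible. Its translates and its truncation to $[l,L]$ are also minimax, so it is equivariant and satisfies (5). Theorem 5 now gives the result. ∎

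## Appendix B. Necessity of (14) for admissibility

Representations of this kind go back to Sacks (1963); see Brown and Farrell (1985) for finitely many Poisson means. We give a direct proof for our parameter space. An admissible procedure has finite risk at some point of $\Lambda$, since otherwise the plug-in procedure based on the constant intensity one would dominate it.

*Estimators.* Fix $n\ge1$. Let $g(\boldsymbol x,y)$ be bounded, measurable and zero for $N\ge n$. By (5), for small $\epsilon>0$, replacing $\hat\lambda$ by $\hat\lambda e^{\epsilon g}$ increases the risk by at most
$$e^{-sw}\{\epsilon H_g(\lambda)+C_g\epsilon^2(1+w)^n\}, \tag{15}$$
where $C_g$ is a constant and
$$H_g(\lambda)=\iint s^N\lambda^{\boldsymbol x}g(\boldsymbol x,y)\{\hat\lambda(y\mid\boldsymbol x)-\lambda(y)\}\,\mathrm dy\,\omega(\mathrm d\boldsymbol x).$$
This is a polynomial in $w$ of degree at most $n$, whose coefficients are continuous in $\bar\lambda$. So $H_g/(1+w)^n$ extends continuously to the compact space $T=[0,\infty]\times\bar\Lambda$.

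These extensions form a linear space. By (15) and admissibility, none of them is strictly negative on $T$. By the Hahn–Banach and Riesz theorems, some probability measure $Q_n$ on $T$ annihilates all of them.

The function arising from $g=1\{N=n-1\}$ is negative on $\{w=\infty\}$, so $Q_n(w<\infty)>0$. Let $P_n$ be the probability measure proportional to $(1+w)^{-n}Q_n$ on $\{w<\infty\}$, and put $m^{(n)}(\boldsymbol x)=\int w^N\bar\lambda^{\boldsymbol x}\mathrm dP_n$. If $g$ is zero for $N\ge n-1$, the extension vanishes on $\{w=\infty\}$, and so $\int H_g\,\mathrm dP_n=0$. Hence, almost everywhere,
$$m^{(n)}(\boldsymbol x;y)=\hat\lambda(y\mid\boldsymbol x)\,m^{(n)}(\boldsymbol x)\qquad(N<n-1).$$

Since $m^{(n)}(0)=1$, the restriction of $m^{(n)}$ to configurations of $N$ points is the same for all $n>N$. So is its integral over $U^N$, which equals $\int w^N\mathrm dP_n$. Thus the $P_n$ are tight, and every power of $w$ is uniformly integrable along them for large $n$. Any weak limit point $P$ satisfies $m(\boldsymbol x;y)=\hat\lambda(y\mid\boldsymbol x)m(\boldsymbol x)$. Positivity of $\hat\lambda$ gives $P(w>0)>0$, and (14) follows.

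*Predictive densities.* Let $g(\boldsymbol x,\boldsymbol y)$ be bounded and zero for $N+M>n$, with $\int gq\,\omega(\mathrm d\boldsymbol y)=0$ for all $\boldsymbol x$. Replace $q$ by $q(1+\epsilon g)$. The bound (15) holds with $e^{-(s+t)w}$ in front and with
$$H_g(\lambda)=-\iint s^Nt^M\lambda^{\boldsymbol x+\boldsymbol y}g(\boldsymbol x,\boldsymbol y)\,\omega(\mathrm d\boldsymbol x)\,\omega(\mathrm d\boldsymbol y).$$
We obtain $Q_n$ as before. The choice $g=1\{N=0\}(1\{M=n\}-c\,1\{M=0\})$, with $c$ fixed by the constraint on $g$, shows that $Q_n(w<\infty)>0$. Define $P_n$ and $m^{(n)}$ as above.

For any bounded $g_0$ supported on $N+M<n$, we may take
$$g=g_0\,q(0\mid\boldsymbol x)-1\{M=0\}\int g_0\,q\,\omega(\mathrm d\boldsymbol y).$$
This gives, almost everywhere on $N+M<n$,
$$t^Mm^{(n)}(\boldsymbol x+\boldsymbol y)\,q(0\mid\boldsymbol x)=m^{(n)}(\boldsymbol x)\,q(\boldsymbol y\mid\boldsymbol x). \tag{16}$$
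The case $\boldsymbol x=0$ shows that the moments of order below $n$ do not depend on $n$. The same compactness argument gives a limit $P'$, with $P'(w>0)>0$, for which (16) holds for all $N$ and $M$.

Integrating (16) over $\boldsymbol y$ shows that $\int w^N\bar\lambda^{\boldsymbol x}e^{tw}\mathrm dP'<\infty$ for almost all $\boldsymbol x$. Hence $e^{tw}P'$ can be normalized to a probability measure $P$ under which $w$ has all moments. By (16),
$$q(\boldsymbol y\mid\boldsymbol x)=\frac{\int t^M\lambda^{\boldsymbol y}e^{-tw}\,\lambda^{\boldsymbol x}\,\mathrm dP}{\int\lambda^{\boldsymbol x}\,\mathrm dP}.$$
The mean intensity of this mixture of Poisson processes is $t\,m(\boldsymbol x;y)/m(\boldsymbol x)$, which proves (14). ∎
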